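\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\defeq}{\triangleq}
\newcommand{\cO}{\mathcal{O}}

\title{Telescoping Proof for Marginalising Changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lim, Che, Lee and Yang that their algorithm marginalises the changepoints of an $m$-segment, $n$-step time-series model in $\cO(mn)$ time and is differentiable. We telescope the joint density into one factor per changepoint. By the distributive law, the likelihood is then the result of $m-1$ successive prefix sums, and a direct substitution shows that the algorithm tabulates rescaled copies of these sums. The proof needs neither the partitions and bijection of the original argument nor the auxiliary chain of the hidden-Markov approach. The same prefix sums give the normalising constant of the prior.
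\end{abstract}

\section{Introduction}

A changepoint model cuts a time series into segments and gives each segment its own parameter. The positions of the cuts are discrete, so they must be summed out before a gradient-based method such as Hamiltonian Monte Carlo can be used. With $n$ time steps and $m$ segments, the sum has $\binom{n-1}{m-1}$ terms. \citet{lim} designed an algorithm for this sum and proved that it is correct, takes $\cO(mn)$ time, and supports automated differentiation. Their result allows a non-uniform prior on the cuts, and observations that depend on the entire past.

In this paper, we reprove their result, for their algorithm and their full class of models. The original proof attaches a set of changepoint configurations to each entry of the algorithm's table. It splits that set in two, maps one part bijectively to another such set by shifting a block of changepoints, and calculates the effect of the shift on the joint density. A second recurrence, with its own proof, handles the normalising constant. Our proof has none of these steps.

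The main observation is that the density of a segment is a quotient of two running products, one for each of its endpoints. The joint density therefore has one factor per changepoint, and the only remaining link between changepoints is their order. An ordered sum of such products is a nest of prefix sums. Both devices are classical. Our contribution is to notice that they solve the recurrence of Lim et al.\ explicitly, so that its correctness can be checked by substitution.

The proof is in \S\ref{sec:result} and uses no outside result. In \S\ref{sec:related}, we credit its ingredients and compare it with earlier arguments, including the forward algorithm for hidden Markov models.

\section{Marginalisation Algorithm}
\label{sec:result}

Fix integers $1\le m\le n$, and put $d\defeq n-m$. The model of \citet{lim} has the following components.
\begin{align*}
x_{1:n} &\text{ --- the observations.}\\
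w_{1:n} &\text{ --- positive prior weights of the time steps, with } w_n=1.\\
z_{1:m} &\text{ --- the parameters of the segments.}\\
\tau_{0:m} &\text{ --- integer changepoints, with } 0=\tau_0<\tau_1<\dots<\tau_m=n.
\end{align*}
Write $p_{k,j}\defeq P(x_j\mid x_{1:j-1},z_k)$. Given $z_{1:m}$ and $w_{1:n}$, the joint density of the observations and the changepoints is
\[
J(\tau_{0:m})\defeq\frac1W\Bigl(\prod_{k=1}^{m-1}w_{\tau_k}\Bigr)
\prod_{k=1}^{m}\ \prod_{j=\tau_{k-1}+1}^{\tau_k}p_{k,j},
\qquad\text{where }
W\defeq\sum_{\tau_{0:m}}\prod_{k=1}^{m-1}w_{\tau_k}.
\]
Empty products are $1$, and arithmetic is exact and of unit cost. We treat $W$ as an input until \S\ref{sec:norm}. The quantity to be computed is the likelihood
\begin{equation}\label{eqn:goal}
P(x_{1:n}\mid z_{1:m},w_{1:n})=\sum_{\tau_{0:m}}J(\tau_{0:m}).
\end{equation}

Algorithm~\ref{algo} is the algorithm of Lim et al., with their column index $t$ written as $s+m-1$.\footnote{We correct two slips in the printed pseudocode. Its line~9 transposes the subscripts of the density table. Also, for $m=1$ it returns $0$ instead of the only term $J_0$ of \eqref{eqn:goal}.}
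It is defined exactly when it does not divide by zero, that is, when
\begin{equation}\label{eqn:domain}
p_{k,j}\ne0\qquad\text{for } 2\le k\le m \text{ and } k\le j\le k+d.
\end{equation}
We work with such inputs, and return to the others in \S\ref{sec:zero}.

\begin{algorithm}[t]
\caption{The marginalisation algorithm of \citet{lim}.}\label{algo}
\begin{algorithmic}[1]
\Require $m$, $w_{1:n}$, $W$, $z_{1:m}$, $x_{1:n}$
\Ensure $P(x_{1:n}\mid z_{1:m},w_{1:n})$
\State tabulate the densities $p_{k,j}$ \label{line:p}
\State $J_0\gets J(0,1,\dots,m-1,n)$ \label{line:J}
\State $L_{0,s}\gets0$;\ \ $R_{m,s}\gets1$;\ \ $L_{k,0}\gets J_0$ \quad for $0\le s\le d$ and $1\le k<m$
\For{$s\gets0$ to $d$}
  \For{$k\gets m-1$ downto $1$}
    \State $R_{k,s}\gets R_{k+1,s}\times\dfrac{p_{k,k+s+1}\,w_{k+s+1}}{p_{k+1,k+s+1}\,w_{k+s}}$ \label{line:R}
  \EndFor
\EndFor
\For{$s\gets1$ to $d$}
  \For{$k\gets1$ to $m-1$}
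    \State $L_{k,s}\gets L_{k-1,s}+L_{k,s-1}\times R_{k,s-1}$ \label{line:L}
  \EndFor
\EndFor
\State \Return $\sum_{s=0}^{d}L_{m-1,s}$ \quad (or $J_0$ when $m=1$)
\end{algorithmic}
\end{algorithm}

Let $c_k(t)\defeq\prod_{j=k}^{t}p_{k,j}$ and $C\defeq c_m(n)/W$. For $1\le k<m$ and $0\le s\le d$, let
\[
a_k(s)\defeq w_{k+s}\,\frac{c_k(k+s)}{c_{k+1}(k+s)},
\qquad
v_1(s)\defeq1,
\qquad
v_{k+1}(s)\defeq\sum_{u=0}^{s}a_k(u)\,v_k(u).
\]
The denominators are nonzero by \eqref{eqn:domain}. The running product $c_k$ starts at time $k$, the earliest time that can belong to segment $k$. The number $a_k(s)$ will be the factor contributed by the $k$-th changepoint when it lies at $k+s$. The $v_k$ are the successive prefix sums.

The next two results express first the likelihood, and then the table of the algorithm, through these sums.

\begin{proposition}\label{prop:sum}
The joint density factorises as
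\begin{equation}\label{eqn:factor}
J(\tau_{0:m})=C\prod_{k=1}^{m-1}a_k(\tau_k-k),
\end{equation}
and the likelihood \eqref{eqn:goal} equals $C\,v_m(d)$.
\end{proposition}
\begin{proof}
Since $\tau_{k-1}\ge k-1$, segment $k$ contributes $c_k(\tau_k)/c_k(\tau_{k-1})$ to $J$. Collecting the factors that involve the same $\tau_k$, and using $c_1(0)=1$, gives \eqref{eqn:factor}. The offsets $s_k=\tau_k-k$ range over all integer sequences $0\le s_1\le\dots\le s_{m-1}\le d$, and by the distributive law,
\begin{equation}\label{eqn:nest}
\sum_{0\le s_1\le\dots\le s_{m-1}\le d}\ \prod_{k=1}^{m-1}a_k(s_k)
=\sum_{s_{m-1}=0}^{d}a_{m-1}(s_{m-1})\ \cdots\sum_{s_1=0}^{s_2}a_1(s_1)
=v_m(d).
\end{equation}
Multiplying by $C$ gives the second claim.
\end{proof}

\noindent
This already yields an $\cO(mn)$ method, because each value of $c_k$, $a_k$ or $v_k$ costs $\cO(1)$ operations given the earlier ones. Algorithm~\ref{algo} is the same method on a different scale.

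\begin{proposition}\label{prop:table}
Let $G_k(s)\defeq C\,a_k(s)\cdots a_{m-1}(s)$. Then $L_{k,s}=G_k(s)\,v_k(s)$ for $1\le k<m$ and $0\le s\le d$.
\end{proposition}
\begin{proof}
For $s<d$, multiplying $a_k(s)$ by the fraction in line~\ref{line:R} gives $a_k(s+1)$. Hence $G_k(s)R_{k,s}=G_k(s+1)$. We now use induction on $k+s$. For $s=0$, equation \eqref{eqn:factor} gives $L_{k,0}=C\,a_1(0)\cdots a_{m-1}(0)=G_k(0)v_k(0)$. For $s\ge1$, line~\ref{line:L} gives $L_{1,s}=G_1(s-1)R_{1,s-1}=G_1(s)$ and, when $k\ge2$,
\[
L_{k,s}=G_k(s)\,a_{k-1}(s)\,v_{k-1}(s)+G_k(s)\,v_k(s-1)=G_k(s)\,v_k(s).\qedhere
\]
\end{proof}

We can now read off the main result of \citet{lim}, which consists of their Theorems~4 and~5.

\begin{theorem}\label{thm:correct}
The output of Algorithm~\ref{algo} is $P(x_{1:n}\mid z_{1:m},w_{1:n})$. If the densities $p_{k,j}$ can be evaluated in $\cO(1)$ amortised time each, its running time is $\cO(mn)$.
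\end{theorem}
\begin{proof}
For $m=1$, the output $J_0$ is the only term of \eqref{eqn:goal}. For $m\ge2$, Proposition~\ref{prop:table} shows that the output is $C\sum_{s=0}^{d}a_{m-1}(s)v_{m-1}(s)=C\,v_m(d)$, which is the likelihood by Proposition~\ref{prop:sum}. Line~\ref{line:p} takes $\cO(mn)$ time. Line~\ref{line:J} and the final sum take $\cO(n)$ time, and each of the $\cO(mn)$ entries of $L$ and $R$ takes constant time.
\end{proof}

\begin{theorem}\label{thm:diff}
Suppose that each $p_{k,j}$ is a differentiable function of $(x_{1:j},z_k)$. Then the output of Algorithm~\ref{algo} is a differentiable function of $(x_{1:n},z_{1:m})$, and automated differentiation of the algorithm yields its gradient.
\end{theorem}
\begin{proof}
Once $m$ and $n$ are fixed, the algorithm applies a fixed sequence of additions, multiplications and divisions by nonzero numbers to the $p_{k,j}$, the $w_t$ and $W$. The chain rule applies at every step, and automated differentiation evaluates it.
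\end{proof}

\noindent
The same proof covers any further parameters on which the $p_{k,j}$ depend differentiably, such as the weights of a neural network.

\subsection{Computation of the normalising constant}
\label{sec:norm}

Identity \eqref{eqn:nest} holds for arbitrary functions $a_k$. When $a_k(s)$ is replaced by $w_{k+s}$, its left side is $W$. So the same prefix sums compute $W$ with $\cO(mn)$ additions and multiplications. If we run them before Algorithm~\ref{algo}, then $W$ need not be supplied, Theorems~\ref{thm:correct} and~\ref{thm:diff} keep their proofs, and the latter also gives differentiability in the weights.

\subsection{Treatment of vanishing densities}
\label{sec:zero}

The proof of the result of Lim et al.\ is now complete. We add that inputs violating \eqref{eqn:domain}, on which their algorithm is undefined, can be handled by another choice of scale.

Suppose first that all densities are positive, and put $F_k(s)\defeq c_k(k+s)\,v_k(s)$ and $F_k(-1)\defeq0$. Then $F_1(s)=c_1(1+s)$. For $2\le k\le m$ and $0\le s\le d$, we have $v_k(s)=v_k(s-1)+a_{k-1}(s)v_{k-1}(s)$, where $v_k(-1)=0$. Multiplying by $c_k(k+s)=p_{k,k+s}\,c_k(k+s-1)$ gives
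\begin{equation}\label{eqn:forward}
F_k(s)=p_{k,k+s}\,\bigl(F_k(s-1)+w_{k+s-1}\,F_{k-1}(s)\bigr).
\end{equation}
By Proposition~\ref{prop:sum}, the value $F_m(d)/W$ computed from \eqref{eqn:forward} equals the likelihood. Both are polynomials in the $p_{k,j}$, so they remain equal when some densities vanish. Thus \eqref{eqn:forward} gives a differentiable $\cO(mn)$ method on all inputs. It is the known forward recursion discussed next.

\section{Related Work and Conclusion}
\label{sec:related}

{\bf Related work.}
Two earlier arguments are closest to ours. The first is that of \citet{lim}, the only previous proof of Theorem~\ref{thm:correct} that we know. It interprets each entry of $L$ as the mass of the configurations in which $\tau_k,\dots,\tau_{m-1}$ are consecutive and end at a given time, and it derives line~\ref{line:L} from a case split and a shift bijection (their Theorem~2). We do not interpret the entries, so we never form these sets. Their calculation for a shifted block is replaced by the step from $a_k(s)$ to $a_k(s+1)$ in a function of one variable. Their separate argument for $W$ (their Proposition~6) is replaced by a second use of \eqref{eqn:nest}.

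The second argument treats the segment labels as a hidden Markov chain \citep{chib}. \citet{luong} showed that the forward--backward algorithm for this chain takes $\cO(mn)$ time, and \citet[Eq.~(9)]{bouaziz} write the likelihood as a quotient of two such computations. They recode the changepoints as labels, build a chain with an extra absorbing state, condition on its final state, and use the Markov property to obtain the recursion. With jump probability $w_t/(1+w_t)$ after time $t$, that recursion is \eqref{eqn:forward} up to normalisation. So the existence of some $\cO(mn)$ method predates Lim et al. Proposition~\ref{prop:sum} reaches that conclusion under \eqref{eqn:domain} with no chain, conditioning or case split, although the saving there is modest, since the forward recursion also has a short direct proof. The hidden-Markov argument does not by itself prove Theorem~\ref{thm:correct}, because it concerns a different table. One would still have to relate that table to $L$ and $R$. In our proof, the factors $a_k$ do both jobs: they evaluate the sum, and their consecutive ratios are the fractions from which $R$ is built.

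Our tools come from earlier work. For one interior changepoint and a uniform prior, the logarithm of \eqref{eqn:factor} is the linear-time formula in the Stan User's Guide \citep{stan}. Identity \eqref{eqn:nest} is the standard way to evaluate an iterated sum; see \citet[Fact~2]{diehl}, who also absorb exponential weights between consecutive indices into one factor per index. Rescaling a first-order recurrence into a prefix sum is the summation-factor method \citep[\S2.2]{graham}, which \citet{raffel} applied to monotonic attention. We have not found these tools applied to Algorithm~\ref{algo} before.

\medskip
\noindent{\bf Conclusion.}
We proved the correctness, running time and differentiability of the algorithm of Lim et al.\ from one factorisation, the distributive law and one substitution. The proof also shows that their table and the forward table are two rescalings of the same prefix sums, and that the normalising constant is another instance of those sums.

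\begin{thebibliography}{9}

\bibitem[Bouaziz and Nuel(2016)]{bouaziz}
Bouaziz, O., and Nuel, G. 2016. A change-point model for detecting heterogeneity in ordered survival responses. arXiv:1603.04189.

\bibitem[Chib(1998)]{chib}
Chib, S. 1998. Estimation and comparison of multiple change-point models. \emph{Journal of Econometrics} 86(2):221--241.

\bibitem[Diehl and Krieg(2023)]{diehl}
Diehl, J., and Krieg, R. 2023. FRUITS: Feature extraction using iterated sums for time series classification. arXiv:2311.14549.

\bibitem[Graham et~al.(1994)]{graham}
Graham, R.~L.; Knuth, D.~E.; and Patashnik, O. 1994. \emph{Concrete Mathematics}. Second edition. Addison-Wesley.

\bibitem[Lim et~al.(2020)]{lim}
Lim, H.; Che, G.; Lee, W.; and Yang, H. 2020. Differentiable algorithm for marginalising changepoints. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 34(04). arXiv:1911.09839.

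\bibitem[Luong et~al.(2013)]{luong}
Luong, T.~M.; Rozenholc, Y.; and Nuel, G. 2013. Fast estimation of posterior probabilities in change-point analysis through a constrained hidden Markov model. \emph{Computational Statistics \& Data Analysis} 68:129--140. arXiv:1203.4394.

\bibitem[Raffel et~al.(2017)]{raffel}
Raffel, C.; Luong, M.-T.; Liu, P.~J.; Weiss, R.~J.; and Eck, D. 2017. Online and linear-time attention by enforcing monotonic alignments. In \emph{Proceedings of the 34th International Conference on Machine Learning}.

\bibitem[Stan Development Team(2022)]{stan}
Stan Development Team. 2022. \emph{Stan User's Guide}, version 2.29, \S7.2, ``Change point models''.

\end{thebibliography}

\end{document}
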